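\documentclass{amsart}
\usepackage[left=2.5cm, right=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Pre}{\operatorname{Pre}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\1}{\mathbf{1}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Remark}{Remark}[section]

\title[Boxes instead of regularity]{Boxes instead of regularity: interpolation and generalization bounds for Kolmogorov-Arnold networks with uniform inputs, with application to interval enclosures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
A P1-KAN propagates a box through its layers together with its input. We show that, for inputs uniformly distributed on $[0,1]^n$, this mechanism can replace the regularity assumptions used in the analysis of Kolmogorov-Arnold networks. Take any network with $N$ neurons, depth $L$ and merely continuous univariate functions, and set $\kappa=\max(r^2/72,\,r/(2L))$ for $0<r\le1$. Outside a set of measure $3NP^{-\kappa}$, its P1 interpolant on adapted lattices with $P$ meshes differs from it by at most the length of the interval propagated from the surrounding box of radius $r$. With $m$ samples and high probability, its truncated quadratic test error exceeds the training error certified on such boxes by $O(Nm^{-\kappa/4})$, whatever its number of parameters. For fixed depth, both exponents have the optimal order in $r$. Finally, we ask for a Kolmogorov theorem in which the propagated intervals are accurate up to a dilation of the input box by a factor $\lambda$. For $7\le\lambda\le n$ and fixed depth at least $11$, the number of neurons required is $\exp(\Theta(n/\lambda+\log n))$. At any depth it is at least $c\exp(cn/\lambda^2)$.
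\end{abstract}
\maketitle

\section{Introduction}
Kolmogorov \cite{kolmogorov} proved that every continuous $f$ on $[0,1]^n$ can be written
\begin{align}
 f(x)=\sum_{i=1}^{2n+1}\psi_i\Big(\sum_{j=1}^n\Phi_{i,j}(x_j)\Big)
 \label{eq:kol}
\end{align}
with continuous functions of one variable. Kolmogorov-Arnold networks (KANs) \cite{liu} stack layers of this form and discretize the univariate functions. The standard objection is that these functions are too irregular to be discretized or learned \cite{girosi}.

The available theory avoids this objection by restricting the network. The interpolation estimate of \cite{liu} assumes smooth univariate functions. The one given by Warin \cite{warin} for the piecewise linear P1-KAN assumes Lipschitz ones, and he stresses that this assumption generally fails in \eqref{eq:kol}. In \cite{kratsios,song}, special networks are built for a regular target. Statistical bounds depend on norms and Lipschitz constants \cite{zhang} or on univariate smoothness \cite{chatzi}, and VC-dimension bounds depend on the number of meshes \cite{ni}. The mesh-independent risk bounds of \cite{bagrow} use a curvature penalty and do not cover trained hidden layers. Two questions remain for a general network:
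\begin{itemize}
\item How many meshes are needed to discretize it?
\item How many samples are needed before its training error can be trusted?
\end{itemize}
By \eqref{eq:kol}, the number of neurons alone answers neither of them.

The P1-KAN suggests another quantity. Each of its layers receives a box containing its input and returns a box containing its output. In \cite{warin} this is applied to the whole cube in order to place the lattices. Applied to the box of radius $r$ around a point, it returns an interval whose length is at least the local oscillation of the network. This length says nothing about the regularity of the individual functions: an irregular homeomorphism followed by its inverse leaves every interval unchanged.

We show that this length and the total number $N$ of neurons answer both questions when the input is uniformly distributed. For a network of depth $L$, put
\begin{align}
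 \kappa=\kappa(r,L)=\max\Big(\frac{r^2}{72},\ \frac{r}{2L}\Big),\qquad 0<r\le 1 .
 \label{eq:kappa}
\end{align}
\begin{itemize}
\item With $(3N/\delta)^{1/\kappa}$ adapted meshes per neuron, the P1 interpolation error is at most the length of the propagated interval, outside a set of measure $\delta$ (Theorem \ref{th:interp}). This is false for regular lattices.
\item If the training error is evaluated on the propagated intervals, then $(CN/\varepsilon)^{4/\kappa}$ samples bound the test error up to $\varepsilon$ at any fixed confidence level, simultaneously for all networks with $N$ neurons (Theorem \ref{th:gen}).
\item Suppose that every continuous function is to be approximated with intervals that are accurate up to a dilation $\lambda$ of the input box. At a fixed depth of at least $11$, polynomially many neurons suffice if and only if $\lambda$ is at least of order $n/\log n$ (Theorem \ref{th:encl}).
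\end{itemize}
At a fixed radius, the first two bounds are polynomial in $N$ at any depth. They involve no norm, no modulus of continuity and no parameter count of the original network. For fixed depth we prove that the order $r$ of $\kappa$ is optimal. For unbounded depth we do not determine the best order, which lies between $r^2$ and $r$.

Box propagation is the natural interval extension of Moore \cite{moore}, and it is used to train certified networks \cite{gowal}. ReLU networks with nearly exact intervals exist for every continuous target, with a size depending on the target and the accuracy \cite{baader,wang}. Obstructions for ReLU networks are given in \cite{mirman}. Our second result is close in spirit to the law of robustness of Bubeck and Sellke \cite{bubeck}, which counts parameters and requires bounds on them. Here we count neurons, and each neuron may hold arbitrarily many parameters.

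The method is to round each propagated interval \emph{inwards} to quantiles of its neuron, and to show that the true value is rarely lost. Approximating gate by gate with one-sided errors is the idea of Razborov's method, which Pudl\'ak \cite{pudlak} extended to monotone real circuits. Direct counting is known to fail for such circuits \cite{rosenbloom}. We use hypercontractivity as in \cite{ahlswede,bogdanov}, to bound the probability that two correlated points agree on a rare label. We use the Brunn-Minkowski inequality for partitions as in \cite{vanderwoude}. The construction in Section \ref{sec:encl} combines Kolmogorov's shifted grids with Ajtai's approximate majority \cite{ajtai}.

Section \ref{sec:net} proves the interpolation theorem, Section \ref{sec:reg} treats regression, and Section \ref{sec:encl} treats enclosures. Throughout, $\mu$ is the Lebesgue measure on $[0,1]^n$, and $c,C$ are positive absolute constants that may change from line to line.

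\section{Networks and Boxes}
\label{sec:net}
\subsection{The Propagated Boxes}
A \emph{network} $K$ has neurons $1,\dots,N$, of which the first $n$ are the inputs. Their values at $x\in[0,1]^n$ are
\begin{align*}
 z_k(x)=x_k\quad(k\le n),\qquad z_k(x)=\sum_{j\in\Pre(k)}\Phi_{k,j}(z_j(x))\quad(k>n),\qquad K(x)=z_N(x).
\end{align*}
Here $\Pre(k)\subset\{1,\dots,k-1\}$ is empty exactly for the inputs, and the $\Phi_{k,j}:\R\to\R$ are continuous. Inputs have level $\ell_k=1$, and otherwise $\ell_k=1+\max_{j\in\Pre(k)}\ell_j$. The \emph{depth} $L$ is the largest level. Thus $N$ counts the neurons of all layers, and \eqref{eq:kol} has $N=3n+2$ and $L=3$. Connections may skip layers; they can be removed with identity neurons, which multiplies $N$ by at most $L$.

For a closed box $B=B_1\times\dots\times B_n\subset[0,1]^n$, define compact intervals by
\begin{align*}
 I_k(B)=B_k\quad(k\le n),\qquad I_k(B)=\sum_{j\in\Pre(k)}\Phi_{k,j}(I_j(B))\quad(k>n),\qquad K[B]=I_N(B),
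\end{align*}
where the sum is the Minkowski sum. Clearly $K(B)\subset K[B]$. We write
\begin{align*}
 B(x,r)=\{y\in[0,1]^n:\|y-x\|_\infty\le r\},\qquad w_K(x,r)=\text{length of }K[B(x,r)].
\end{align*}

\subsection{Balanced Lattices and the P1 Interpolant}
The \emph{support} of neuron $k$ is $G_k=I_k([0,1]^n)$. A \emph{lattice} is a finite set $T_k\subset G_k$ containing the endpoints of $G_k$. Its \emph{meshes} are the open intervals between consecutive points. The network is a P1-KAN if, for every $j$, the functions $\Phi_{k,j}$ leaving $j$ are affine on each mesh of one lattice $T_j$. The supports are then those computed in \cite{warin} from the nodal values.

We call $T_k$ \emph{$P$-balanced} if it has at most $P$ meshes and
\begin{align*}
 \mu\{x: z_k(x)\in\Gamma\}\le 1/P\quad\text{for every mesh }\Gamma .
\end{align*}
Such a lattice always exists: take the endpoints of $G_k$ and the quantiles $\inf\{t:\mu(z_k\le t)\ge p/P\}$ for $0<p<P$. Atoms cause no difficulty, because meshes are open.

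The \emph{P1 interpolant} $\Pi_PK$ is built on the graph of $K$, for $k=1,\dots,N$ in turn. At step $k$ the functions entering the neurons $1,\dots,k$ have already been replaced, so the value and the support of neuron $k$ in the new network are known. We give this neuron its quantile lattice $T_k$. We then replace each function leaving $k$ by its piecewise linear interpolant on $T_k$, extended by constants. The result is a P1-KAN whose lattices are $P$-balanced for its own neurons.

\subsection{Convergence theorems}
\subsubsection{A pair of close points}
We first need two nearby random points that seldom fall in the same small set.

\begin{Proposition}
\label{prop:pair}
Let $0<r\le1$ and $\theta=r^2/36$. There is an exchangeable pair $(X,Z)$, with both marginals equal to $\mu$ and $\|X-Z\|_\infty\le r$, such that for all Borel sets $A,E$,
\begin{align}
 \Prob(X\in A,\,Z\in E)&\le\big(\mu(A)\mu(E)\big)^{(1+\theta)/2},\label{eq:up}\\
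 \Prob(X\in E,\,Z\in E)&\ge\mu(E)^2.\label{eq:low}
\end{align}
\end{Proposition}
\begin{proof}
Cut $[0,1]$ into $q=\lceil2/r\rceil\le3/r$ equal cells. Group them into blocks in two ways, as $\{1,2\},\{3,4\},\dots$ and as $\{1\},\{2,3\},\dots$, a leftover cell forming its own block. Move a point by choosing one of the two groupings at random and resampling the point uniformly in its block. The displacement is at most $2/q\le r$. The transition operator $R$ is the average of two orthogonal projections of $L^2([0,1])$, so it is self-adjoint and positive semidefinite.

Let $X$ have law $\mu$, and obtain $Z$ by moving the coordinates independently. Then
\[
 \Prob(X\in A,\,Z\in E)=\langle\1_A,R^{\otimes n}\1_E\rangle .
\]
This gives exchangeability. Since $R^{\otimes n}$ fixes constants, writing $\1_E=\mu(E)+(\1_E-\mu(E))$ gives \eqref{eq:low}.

Let $p=2/(1+\theta)$. We claim that in dimension one
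\begin{align}
 \langle g,Rg\rangle\le\|g\|_p^2\qquad(g\in L^2).
 \label{eq:hyper}
\end{align}
Replacing $g$ by the cell averages of $|g|$ does not decrease the left side and does not increase the right side. By continuity, we may thus assume that $g$ takes constant values $g_1,\dots,g_q>0$ on the cells. Let $a$ and $b$ be the smallest and the largest. By the Cauchy-Schwarz inequality,
\begin{align}
 \|g\|_2^2-\langle g,Rg\rangle=\frac1{4q}\sum_{i<q}(g_{i+1}-g_i)^2\ge\frac{(b-a)^2}{4q^2}\ge\theta(b-a)^2.
 \label{eq:dir}
\end{align}
If $h$ has values in $[\alpha,\beta]\subset(0,\infty)$ and mean $\bar h$, then $\log u\le u-1$ gives
\[
 \Ent(h):=\int h\log\frac h{\bar h}\le\frac{\operatorname{Var}h}{\bar h}\le\frac{(\beta-\bar h)(\bar h-\alpha)}{\bar h}\le(\sqrt\beta-\sqrt\alpha)^2 .
\]
Hence, for $1\le s\le2$,
\[
 \frac{d}{ds}\|g\|_s^2=\frac2{s^2}\|g\|_s^{2-s}\Ent(g^s)\le\frac2{s^2}\big(b-a^{s/2}b^{1-s/2}\big)^2\le\frac2{s^2}(b-a)^2 .
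\]
Integrating from $p$ to $2$ gives $\|g\|_2^2-\|g\|_p^2\le\theta(b-a)^2$. With \eqref{eq:dir}, this proves \eqref{eq:hyper}.

So $\|R^{1/2}g\|_2\le\|g\|_p$. Since $p\le2$, this inequality passes to tensor powers, one variable at a time, by Minkowski's integral inequality. The Cauchy-Schwarz inequality then gives $\langle\1_A,R^{\otimes n}\1_E\rangle\le\|\1_A\|_p\|\1_E\|_p$, which is \eqref{eq:up}.
\end{proof}

\subsubsection{Rounding the boxes inwards}
Let $K$ be any network, equipped with lattices $T_k$. We propagate a box again, but now shrink each interval to its lattice:
\begin{align*}
 \tilde I_k(B)=B_k\quad(k\le n),\qquad \tilde I_k(B)=\sum_{j\in\Pre(k)}\Phi_{k,j}(J_j(B))\quad(k>n),\qquad J_k(B)=\operatorname{conv}\big(\tilde I_k(B)\cap T_k\big).
\end{align*}
These intervals may be empty, and a sum with an empty term is empty. We set $K\langle B\rangle=J_N(B)$. By induction, all these sets increase with $B$, and $J_k(B)\subset\tilde I_k(B)\subset I_k(B)\subset G_k$. We use two further facts.
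\begin{enumerate}
\item[(A)] If $y\in B$ and $z_j(y)\in J_j(B)$ for all $j\in\Pre(k)$, then $z_k(y)\in\tilde I_k(B)$.
\item[(B)] A point of $\tilde I_k(B)\setminus J_k(B)$ lies in a mesh of $T_k$ that contains an endpoint of $\tilde I_k(B)$.
\end{enumerate}
Fact (A) is immediate. For (B), such a point belongs to $G_k\setminus T_k$, hence to a mesh. The two ends of this mesh cannot both belong to $\tilde I_k(B)$, so $\tilde I_k(B)$ ends inside it.

Later functions can amplify a rounding error without limit. For this reason the next proof never measures the size of an error. It only bounds the probability that a value leaves its interval, and these probabilities add over the neurons.

\begin{Proposition}
\label{prop:round}
Let $K$ have $N$ neurons, depth $L$ and $P$-balanced lattices. For $0<r\le1$,
\[
 \mu\{x:K(x)\notin K\langle B(x,r)\rangle\}\le3NP^{-\kappa(r,L)}.
\]
\end{Proposition}
\begin{proof}
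Steps 1 and 2 give the exponent $r^2/72$. Step 3 gives the exponent $r/(2L)$.

\emph{Step 1: a nearby point stays in the intervals.} Call $(x,y)$ \emph{good} if $z_k(y)\in J_k(B(x,r))$ for all $k$. Take $(X,Z)$ from Proposition \ref{prop:pair}. If $(X,Z)$ is not good, let $k$ be the first index that fails. By (A) and (B), $z_k(Z)$ lies in the same mesh as an endpoint of $\tilde I_k(B(X,r))$.

Fix $k$ and one of the two endpoints. For a mesh $\Gamma$ of $T_k$, let $A_\Gamma$ be the set of $x$ for which $\tilde I_k(B(x,r))$ is nonempty and has this endpoint in $\Gamma$. Let $E_\Gamma=\{z_k\in\Gamma\}$. Each of these two families is disjoint, and $\mu(E_\Gamma)\le1/P$. By \eqref{eq:up} and H\"older's inequality,
\[
 \sum_\Gamma\Prob(X\in A_\Gamma,\,Z\in E_\Gamma)\le P^{-\theta}\sum_\Gamma\mu(A_\Gamma)^{(1+\theta)/2}\mu(E_\Gamma)^{(1-\theta)/2}\le P^{-\theta}.
\]
So $(X,Z)$ is good with probability at least $1-2NP^{-\theta}$. By exchangeability, so is $(Z,X)$.

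\emph{Step 2: the center stays in the intervals.} Suppose that $(x,x)$ is not good, with first failing index $k$. By (A) and (B), the mesh of $z_k(x)$ contains an endpoint of $\tilde I_k(B(x,r))$. Put $x$ in $D_k^+$ if it contains the right endpoint, and in $D_k^-$ otherwise. This defines $2N$ disjoint sets.

If $x\in D_k^+$, all of $J_k(B(x,r))$ lies strictly below $z_k(x)$. So if $(x,y)$ is good, then $z_k(y)<z_k(x)$. Consequently, for $x,y\in D_k^+$, the pairs $(x,y)$ and $(y,x)$ cannot both be good. The same holds in $D_k^-$, with the inequalities reversed. By \eqref{eq:low} and Step 1,
\[
 \sum_{k,\pm}\mu(D_k^\pm)^2\le\sum_{k,\pm}\Prob(X\in D_k^\pm,\,Z\in D_k^\pm)\le4NP^{-\theta}.
\]
By the Cauchy-Schwarz inequality, $\sum_{k,\pm}\mu(D_k^\pm)\le\sqrt8\,NP^{-\theta/2}\le3NP^{-r^2/72}$.

\emph{Step 3: spending the radius level by level.} Let $\tau=r/L$. For $1\le k\le N+1$, let $V_k$ be the set of $x$ such that $z_j(x)\in J_j(B(x,\ell_j\tau))$ for all $j<k$. If $\|y-x\|_\infty\le\tau$ and $j\in\Pre(k)$, then $B(y,\ell_j\tau)\subset B(x,\ell_k\tau)$. So (A) gives
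\begin{align}
 y\in V_k,\quad\|y-x\|_\infty\le\tau\quad\Longrightarrow\quad z_k(y)\in\tilde I_k(B(x,\ell_k\tau)).
 \label{eq:near}
\end{align}
For a mesh $\Gamma$, let $F_\Gamma^+$ be the set of $x\in V_k\setminus V_{k+1}$ such that $\Gamma$ contains both $z_k(x)$ and the right endpoint of $\tilde I_k(B(x,\ell_k\tau))$. Define $F_\Gamma^-$ with the left endpoint. By \eqref{eq:near} with $y=x$ and by (B), these sets cover $V_k\setminus V_{k+1}$. Each has measure at most $1/P$.

Let $x\in F^+_\Gamma$ and $y\in F^+_{\Gamma'}$, with $\Gamma'$ to the right of $\Gamma$. Then $z_k(y)\notin\tilde I_k(B(x,\ell_k\tau))$, so $\|x-y\|_\infty>\tau$ by \eqref{eq:near}. The sets $(1-\frac\tau2)F_\Gamma^++\frac\tau2[0,1]^n$ are therefore disjoint subsets of the cube. The multiplicative Brunn-Minkowski inequality \cite{gardner} gives
\begin{align}
 \mu\big((1-t)F+t[0,1]^n\big)\ge\mu(F)^{1-t}\qquad(F\subset[0,1]^n\text{ Borel},\ 0<t<1).
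 \label{eq:BM}
\end{align}
Hence
\[
 \sum_\Gamma\mu(F_\Gamma^+)\le P^{-\tau/2}\sum_\Gamma\mu(F_\Gamma^+)^{1-\tau/2}\le P^{-\tau/2}.
\]
The same holds for the $F_\Gamma^-$. So the complement of $V_{N+1}$ has measure at most $2NP^{-r/(2L)}$. On $V_{N+1}$ we have $K(x)\in J_N(B(x,\ell_N\tau))\subset K\langle B(x,r)\rangle$.
\end{proof}

\subsubsection{Interpolation without regularity}
\begin{Theorem}
\label{th:interp}
Let $K$ be any network with $N$ neurons and depth $L$. For all $P\ge1$ and $0<r\le1$,
\[
 \mu\{x:\Pi_PK(x)\notin K[B(x,r)]\}\le3NP^{-\kappa(r,L)}.
\]
In particular, $|K(x)-\Pi_PK(x)|\le w_K(x,r)$ outside a set of measure $3NP^{-\kappa(r,L)}$.
\end{Theorem}
\begin{proof}
Let $Q=\Pi_PK$. Let $J_k$ be the rounded intervals of $Q$, and $I_k$ the propagated intervals of $K$. We show by induction that $J_k(B)\subset I_k(B)$. This is clear for inputs. If $J_j(B)$ is nonempty, its endpoints belong to $T_j$. So the interpolant of $\Phi_{k,j}$ maps it onto the convex hull of $\Phi_{k,j}(J_j(B)\cap T_j)$, which is contained in the interval $\Phi_{k,j}(I_j(B))$. Summing over $j$ completes the induction.

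Thus $Q\langle B\rangle\subset K[B]$, and we apply Proposition \ref{prop:round} to $Q$. The last assertion follows from $K(x)\in K[B(x,r)]$.
\end{proof}

The exponent cannot be of larger order than $r$, even in depth three.
\begin{Proposition}
\label{prop:sharp}
Let $0<r\le1/8$ and let $P\ge1/r$ be even. In dimension $n=\lceil\log_2(12P)\rceil$, there is a network of depth $3$ with $n+2$ neurons such that $|K(x)-\Pi_PK(x)|>w_K(x,r)$ on a set of measure at least $cP^{-12r}$.
\end{Proposition}
\begin{proof}
Let $\rho$ be $0$ up to $1/2$, be $1$ from $1/2+1/P$ on, and be affine in between. Take
\[
 K(x)=\cos\Big(\pi\sum_{j=1}^n2^{j-1}\rho(x_j)\Big).
\]
The quantile lattices of the inputs are regular, so the inner sum is interpolated exactly. For each integer $0\le i<2^n$, there is a box of measure at least $(1/2-2r)^n$ on which the inner sum equals $i$ and $w_K(\cdot,r)=0$.

An affine function cannot agree with $(-1)^i$ at three consecutive integers. There are at least $2^n/4$ disjoint triples of this kind, and at most $P\le2^n/12$ of them straddle a lattice point. So the outer interpolant is wrong at $2^n/6$ integers at least. The corresponding boxes have total measure at least $(1-4r)^n/6\ge e^{-8rn}/6\ge cP^{-12r}$.
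\end{proof}

\begin{Remark}
Theorem \ref{th:interp} needs adaptation. On $[0,1]$, compose $t\mapsto t^a$ with $t\mapsto t^{1/a}$, so that $K(x)=x$ and $K[B]=B$. On regular lattices with $P$ meshes, the interpolated network is at most $P(1-1/P)^a$ on $[0,1-1/P]$. For any fixed $P$, this tends to $0$ as $a\to\infty$.
\end{Remark}

\begin{Remark}
The functions leaving a neuron of $\Pi_PK$ are affine combinations of the same $P$ ReLU functions. So, at a fixed radius, any KAN with $N$ neurons is reproduced up to $w_K(\cdot,r)$, outside a set of measure $\delta$, by a ReLU network of size polynomial in $N/\delta$.
\end{Remark}

\section{Results for Regression}
\label{sec:reg}
Let $(X,Y)$ be a random pair, with $X$ of law $\mu$ and $Y$ real. Let $(X_i,Y_i)_{1\le i\le m}$ be independent copies. The \emph{certified residual} of $K$ at the $i$-th sample is
\[
 e_i(K)=\max\{|v-Y_i|:v\in K[B(X_i,r)]\}.
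\]
It is obtained by one propagation of a box.

\begin{Theorem}
\label{th:gen}
Fix $N$, $m\ge2$, $0<r\le1$ and $0<\delta<1$. With probability at least $1-\delta$, every network $K$ with at most $N$ neurons satisfies, for all $t\ge0$,
\begin{align}
 \Prob\big(|K(X)-Y|>t\big)\le\frac1m\#\{i:e_i(K)>t\}+\Delta,\qquad
 \Delta=CNm^{-\kappa(r,L)/4}+C\sqrt{\frac{\log(1/\delta)}m},
 \label{eq:gen}
\end{align}
where $L$ is the depth of $K$ and the probability on the left is over $(X,Y)$ only. On the same event,
\[
 \E\min\big(1,(K(X)-Y)^2\big)\le\frac1m\sum_{i=1}^me_i(K)^2+\Delta .
\]
\end{Theorem}
\begin{proof}
Let $P=\lceil m^{1/4}\rceil$. Let $\mathcal C$ be the class of all sets
\[
 S=\{(x,y):K\langle B(x,r)\rangle\not\subset[y-t,y+t]\},
\]
where $t\ge0$, $K$ has at most $N$ neurons, and its lattices are arbitrary with at most $P$ meshes. We bound the number of traces of $\mathcal C$ on $2m$ given points $(x_i,y_i)$.

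There are at most $N2^{N^2}$ graphs; fix one. Write each lattice as $t_{k,0}\le\dots\le t_{k,P}$, allowing repetitions. Define the \emph{code} of neuron $k$ as the list, over $i$, of the sets $\{p:t_{k,p}\in\tilde I_k(B(x_i,r))\}$.

Fix the codes of the neurons before $k$. They tell us which of the intervals $\tilde I_k(B(x_i,r))$ are empty. The endpoints of the others are fixed affine functions of the numbers
\begin{align}
 \min_{[t_{j,p},\,t_{j,p'}]}\Phi_{k,j},\qquad\max_{[t_{j,p},\,t_{j,p'}]}\Phi_{k,j}\qquad(j\in\Pre(k),\ p\le p').
 \label{eq:table}
\end{align}
Together with the $t_{k,p}$, these are at most $D=3N(P+1)^2$ real unknowns. The code of $k$ is determined by the signs of at most $H=4m(P+1)$ affine functions of them. An arrangement of $H$ hyperplanes in $\R^D$ has at most $\sum_{i\le D}2^i\binom Hi\le(2H+1)^D$ faces, so there are at most $(2H+1)^D$ possible codes.

Once all codes are fixed, the trace of $S$ is determined by the signs of at most $4m$ affine functions of $t$ and the output lattice. So the number $\Lambda$ of traces satisfies
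\[
 \Lambda\le N2^{N^2}(2H+1)^{D(N+1)},\qquad\log(4\Lambda)\le CN^2P^2\log m .
\]
The count remains valid if the numbers \eqref{eq:table} vary freely. This enlarges $\mathcal C$ to a semi-algebraic family, for which the usual measurability conditions hold.

By the Vapnik-Chervonenkis inequality \cite{vapnik}, the probability that some set of the class has empirical frequency more than $\varepsilon$ away from its probability is at most $4\Lambda e^{-m\varepsilon^2/8}$. Hence, with probability at least $1-\delta$, all these deviations are at most
\[
 CNm^{-1/4}\sqrt{\log m}+C\sqrt{\log(1/\delta)/m}.
\]

Now take any $K$ and $t$. Give $K$ its $P$-balanced lattices, and let $S$ be the corresponding set. If $|K(X)-Y|>t$, then either $(X,Y)\in S$ or $K(X)\notin K\langle B(X,r)\rangle$. By Proposition \ref{prop:round}, the second event has probability at most $3Nm^{-\kappa/4}$. Also, $(X_i,Y_i)\in S$ implies $e_i(K)>t$, because $K\langle B\rangle\subset K[B]$. Since $\kappa\le1/2$, we have $m^{-1/4}\sqrt{\log m}\le Cm^{-\kappa/4}$, and \eqref{eq:gen} follows. Integrating it against $2t\,dt$ on $[0,1]$ gives the last assertion.
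\end{proof}

\begin{Remark}
Step 3 of Proposition \ref{prop:round} uses $\mu$ only through \eqref{eq:BM}, which holds for every log-concave probability measure on the cube. Theorems \ref{th:interp} and \ref{th:gen} therefore hold for these input laws, with $\kappa=r/(2L)$. Some assumption on the law is needed. Indeed, by changing its outer function, the network of Proposition \ref{prop:sharp} fits any labels on $\{0,1\}^n$ with zero certified residuals, in any dimension.
\end{Remark}

\section{Application to Interval Enclosures}
\label{sec:encl}
We now ask whether \eqref{eq:kol} has a version with accurate propagated intervals. For $\lambda\ge1$, say that $K$ is a \emph{$(\lambda,r,\varepsilon)$-enclosure} of $f$ if, for all $x\in[0,1]^n$,
\[
 |K(x)-f(x)|\le\varepsilon,\qquad K[B(x,r)]\subset f(B(x,\lambda r))+[-\varepsilon,\varepsilon].
\]
Let $N_L(n,\lambda)$ be the least $N$, possibly infinite, with the following property: for every continuous $f$, every $0<r\le1$ and every $\varepsilon>0$, there is such an enclosure with at most $N$ neurons and depth at most $L$. We allow $L=\infty$. Without the condition on intervals, $3n+2$ neurons would suffice.

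\begin{Theorem}
\label{th:encl}
For all $n\ge1$, $\lambda\ge1$ and $L\le\infty$,
\begin{align}
 N_L(n,\lambda)\ge c\exp\Big(cn\max\Big(\frac1{\lambda^2},\frac1{\lambda L}\Big)\Big).
 \label{eq:lower}
\end{align}
For $7\le\lambda\le n$,
\begin{align}
 N_{11}(n,\lambda)\le Cn^3\exp(Cn/\lambda),
 \label{eq:upper}
\end{align}
and the enclosures can be taken to be P1-KANs. Since $N\ge n$, it follows that for each fixed $L\ge11$ and for $7\le\lambda\le n$,
\[
 \log N_L(n,\lambda)=\Theta(n/\lambda+\log n).
\]
\end{Theorem}

\subsection{The Lower Bound}
\begin{proof}[Proof of \eqref{eq:lower}]
We may assume that $N=N_L(n,\lambda)$ is finite and, by decreasing $c$, that $n$ is large. Let $r=1/(16\lambda)$ and $m=\lfloor2^{n/2}\rfloor$. Let $Y$ be uniform on $\{-1,1\}$ and independent of $X$.

Two independent uniform points are within distance $1/4$ with probability $(7/16)^n$. So the $X_i$ are at mutual distances greater than $1/4$ with probability greater than $1/2$. We can thus fix a sample that has this property and satisfies Theorem \ref{th:gen} with $\delta=1/2$. The continuous function
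\[
 f(x)=\sum_{i=1}^mY_i\min\big(1,(2-16\|x-X_i\|_\infty)^+\big)
\]
equals $Y_i$ on $B(X_i,\lambda r)$. A $(\lambda,r,1/2)$-enclosure $K$ of $f$ therefore has $e_i(K)\le1/2$ for all $i$. On the other hand, $\Prob(|K(X)-Y|>1/2)\ge1/2$ by independence. With $t=1/2$, \eqref{eq:gen} gives
\[
 \tfrac12\le CNm^{-\kappa(r,L)/4}+Cm^{-1/2}.
\]
Hence $N\ge cm^{\kappa(r,L)/4}$, which is \eqref{eq:lower}.
\end{proof}

\subsection{Selecting a Grid}
Let $7\le\lambda\le n$ and $q=\lfloor\lambda\rfloor+2\ge9$, and fix $r$. For $s\in\Z/q\Z$, the \emph{plateaus} of shift $s$ are the disjoint intervals $[ir,(i+q-1)r]$ with $i\equiv s$. Call $s$ \emph{bad} for $t\in\R$ if $s-\lfloor t/r\rfloor$ is congruent to $0$, $1$ or $2$. If $s$ is not bad, then $[t-r,t+r]$ lies in one plateau, and this plateau lies in $[t-\lambda r,t+\lambda r]$. A vector $s\in(\Z/q\Z)^n$ is \emph{suitable} for $x$ if no $s_j$ is bad for $x_j$.

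When $\lambda$ is much smaller than $n$, only a small fraction of the shifts are suitable, so a vote among them is useless. The following formula discards the others in both endpoints of an interval at once.

\begin{Proposition}
\label{prop:select}
There are a set $\mathcal S\subset(\Z/q\Z)^n$ and a function $M$ of real variables $(v_s)_{s\in\mathcal S}$, computed by five layers of $\min$ and $\max$ gates, with the following properties. The number of variables and gates is at most $Cn^3e^{Cn/\lambda}$. For every $x$ and every closed interval $F$, possibly unbounded, if $v_s\in F$ for all $s\in\mathcal S$ suitable for $x$, then $M(v)\in F$.
\end{Proposition}
\begin{proof}
For $\sigma\in\Z/q\Z$, consider the three candidates $\sigma+3i$, $i\in\{0,1,2\}$. As $q\ge9$, at most one of them is bad for $x_j$. If one is, call $j$ \emph{critical} for $\sigma$. Each $j$ is critical for nine values of $\sigma$. By Markov's inequality, at least three quarters of the $\sigma$ have at most $d=\lfloor36n/q\rfloor$ critical coordinates.

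There is a set $\mathcal A\subset\{0,1,2\}^n$ of size at most $2n3^d$ in which every assignment of at most $d$ coordinates occurs. Indeed, $2n3^d$ random vectors fail with probability at most $4^ne^{-2n}<1$. For $a,b\in\mathcal A$, let $s(\sigma,a,b)_j=\sigma+3i_j$, where $i_j$ is the least element of $\{0,1,2\}\setminus\{a_j,b_j\}$. Let $\mathcal S$ be the set of these vectors, and put
\[
 M_\sigma(v)=\max_{a\in\mathcal A}\ \min_{b\in\mathcal A}\ v_{s(\sigma,a,b)}.
\]
Suppose that $\sigma$ has at most $d$ critical coordinates. Choose $a^*\in\mathcal A$ that lists the index of the bad candidate at each of them. Then all the vectors $s(\sigma,a^*,b)$ and $s(\sigma,a,a^*)$ are suitable, and
\[
 \min_bv_{s(\sigma,a^*,b)}\le M_\sigma(v)\le\max_av_{s(\sigma,a,a^*)}.
\]
So $M_\sigma(v)\in F$ for at least three quarters of the $\sigma$.

We finish with an approximate majority, as in \cite{ajtai}. Let $k=\lceil\log_{3/2}(2q)\rceil$ and
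\[
 W(y)=\min_{\alpha\le q}\ \max_{\beta\le2^k}\ \min_{\gamma\le k}\ y_{\sigma(\alpha,\beta,\gamma)},
\]
with independent uniform indices $\sigma(\alpha,\beta,\gamma)$. If $y\in\{0,1\}^q$ has at least $3q/4$ ones, then $\Prob(W(y)=0)\le q\exp(-(3/2)^k)<2^{-q}$. If it has at most $q/4$ ones, then $\Prob(W(y)=1)\le2^{-kq}<2^{-q}$. So one choice of the indices is correct on all these $y$. Since $W$ commutes with thresholding, a real vector $y$ with three quarters of its entries in $F$ has $W(y)\in F$.

Take $M=W((M_\sigma)_\sigma)$. As $2^k\le8q^2$, the number of variables and gates is at most $Cq|\mathcal A|^2+Cq^3\le Cn^3e^{Cn/\lambda}$.
\end{proof}

\subsection{The Upper Bound}
\begin{proof}[Proof of \eqref{eq:upper}]
Fix $f$, $r$, $\varepsilon$ and $s\in\mathcal S$. A \emph{cell} is a product of plateaus of shifts $s_1,\dots,s_n$ that meets the cube. In each coordinate, number from $0$ the plateaus meeting $[0,1]$, and let $H$ be an integer exceeding all these numbers. Choose continuous $\phi_j$ equal to $iH^{j-1}$ on plateau number $i$. Then $\sum_j\phi_j(x_j)$ is constant on each cell, with distinct values on distinct cells. Choose continuous $\psi^-$ and $\psi^+$ that send this value to the minimum and the maximum of $f$ on the part of the cell inside the cube. Set
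\[
 g_s^\pm(x)=\psi^\pm\Big(\sum_{j=1}^n\phi_j(x_j)\Big).
\]
Let $F(x)$ be the interval $f(B(x,\lambda r))$. If $s$ is suitable for $x$, then $g_s^-(x)\le f(x)\le g_s^+(x)$, and each of $g_s^\pm[B(x,r)]$ is a single point of $F(x)$.

For the moment we allow $\min$ and $\max$ gates, which act separately on the left and on the right endpoints of intervals. Let $u^\pm=M((g_s^\pm)_{s\in\mathcal S})$. Proposition \ref{prop:select}, applied with half-lines, gives $u^-\le f\le u^+$. Applied to the left endpoints and to the right endpoints, it gives $u^\pm[B(x,r)]\subset F(x)$.

Let $h$ be the network \eqref{eq:kol} representing $f$, and set
\[
 K_0=\max\big(u^-,\min(h,u^+)\big).
\]
Then $K_0=f$ at every point. Moreover, $\max(a,\min(v,b))\in F(x)$ whenever $a,b\in F(x)$, whatever $v$ is. So $K_0[B(x,r)]\subset F(x)$, although we know nothing about the intervals of $h$.

Replace each gate $\max(y_1,\dots,y_p)$ by $\beta^{-1}\log\sum_ie^{\beta y_i}$, and each $\min$ by the same expression with $-\beta$. The sum is one neuron, and the logarithm is absorbed in the functions leaving it. (It is needed only on a compact subset of $(0,\infty)$, and is extended continuously.) Box propagation through such a gate still acts separately on the two endpoints. Each gate is $1$-Lipschitz for the sup norm and changes by at most $(\log p)/\beta$. For $\beta$ large, all output values and endpoints change by at most $\varepsilon/2$.

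The $g_s^\pm$ and $h$ are at level $3$. They are followed by seven layers of gates and a last logarithm, so the depth is $11$. The number of neurons is at most $Cn^3e^{Cn/\lambda}$.

Finally, interpolate the univariate functions on fine lattices, neuron by neuron. By uniform continuity on compact sets and induction on $k$, the endpoints of $I_k(B)$ converge as the mesh size tends to $0$. The convergence is uniform in $B$, including single points. This gives a P1-KAN with a further error of at most $\varepsilon/2$.
\end{proof}

\begin{Remark}
The construction also shows that the exponent of Theorem \ref{th:gen} cannot be of larger order than $r$. Let $r\le1/112$. Suppose that \eqref{eq:gen} holds for $\delta=1/2$ and depth at most $11$ with $\Delta=C'N^Am^{-\gamma}$, where $C',A,\gamma>0$ do not depend on $n$, $N$ or $m$. Run the proof of \eqref{eq:lower} with $\lambda=1/(16r)$, use \eqref{eq:upper}, and let $n\to\infty$. This gives $\gamma\le CAr$.
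\end{Remark}

\section{Conclusion}
For uniform inputs, the boxes that a P1-KAN propagates to place its lattices also control the complexity of an arbitrary KAN. If its intervals are short at a given radius, the network can be discretized with polynomially many adapted meshes. Its certified training error is reliable after polynomially many samples. Neither statement depends on the regularity of its functions. In return, the linear size in Kolmogorov's theorem is lost as soon as accurate intervals are required: at fixed depth, polynomial size forces a dilation of order $n/\log n$.

The exponents are small at the radii used in practice, so the results describe scaling and are not numerical guarantees. For unbounded depth we only prove that polynomial size forces a dilation of order $\sqrt{n/\log n}$. We do not know whether $\kappa$ can be taken of order $r$ independently of the depth.

\end{document}
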